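# Approximability of Patient Visit Itineraries in Tandem Systems

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A visit itinerary gives a patient an appointment at every stage of a clinic. Liu, Wan and Wang (2024) formulate itinerary design as a nonconvex stochastic program and bound the additive loss of a stage-staggering policy. We ask how close to optimal an algorithm with a running-time guarantee can get.

**Methodology/results:** Fix the number of stations and $\varepsilon>0$. We compute a $(1+\varepsilon)$-optimal itinerary in quasi-polynomial time under three conditions: different patients have independent service times, idling cost rates are at most a constant multiple of the (positive) regular waiting cost rates, and the numerical data are polynomially bounded. Independence may be conditional on one of a fixed number of day types. For an arbitrary sample of scenarios, we reduce the closed-form additive bound of Liu et al. to $\varepsilon$ times its value in polynomial time. For such samples we also determine the best multiplicative guarantee. If $\rho$ is the largest ratio of a regular cost rate to its discounted counterpart, then stage staggering achieves factor $\rho$, and every smaller constant factor is NP-hard to achieve, even with two stations.

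**Managerial implications:** Stage staggering can be far from optimal when announced waiting is cheap. Under the conditions above, almost all of this loss can be recovered. With unrestricted correlation among patients, no efficient method improves its worst-case ratio unless P = NP.

*Key words:* appointment scheduling, tandem systems, approximation schemes, hardness of approximation

## 1. Introduction

Many outpatient visits consist of several services in a fixed order. A patient who knows when each service is due can use the time between them, and a provider who knows when the next patient is due can do other work. An appointment at every stage therefore converts some waiting and idling into cheaper forms.

Liu et al. (2024) model this effect for $K$ patients and $N$ stations. They show that it destroys the discrete convexity on which single-stage methods rest. Their exact methods terminate finitely but come with no running-time bound. Their efficient method, the *stage-staggering* policy, returns a schedule $\boldsymbol a^S$ whose expected cost satisfies (their Proposition 7)

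$$\Gamma(\boldsymbol a^S)-\Gamma^*\le \Delta\,(N+K-2)\,T. \tag{1}$$

Here $\Gamma^*$ is the optimal cost, $T$ is the longest working day, and $\Delta$ is the largest discount on a cost rate. The right side of (1) does not shrink with $\Gamma^*$, and additional computation does not reduce it. The policy can have positive cost when $\Gamma^*=0$.

We improve this guarantee in three ways.

1. **A $(1+\varepsilon)$ guarantee (Theorem 1).** Suppose patients are independent given one of $R$ day types. Let $\kappa<\infty$ bound the ratio of idling cost rates to regular waiting cost rates, and let $L$ bound the integers in the input. We find a schedule of cost at most $(1+\varepsilon)\Gamma^*$ in time $\exp(O(\log^7L))$ for fixed $N,R,\kappa,\varepsilon$. The guarantee concerns the true distribution rather than a sample. It holds even if announced waiting and idling are free.

2. **An arbitrarily small multiple of (1) (Theorem 2).** For any sample of scenarios and fixed $N$ and $\varepsilon$, polynomially many linear programs give loss at most $\varepsilon\Delta(N+K-2)T$.

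3. **The exact threshold under correlation (Theorem 3).** For arbitrary samples, the best polynomial-time approximation factor is the cost ratio $\rho$, unless P = NP. Thus Theorem 1 needs some restriction on dependence, unless NP has quasi-polynomial algorithms.

The main difficulty in Theorem 1 is that a delay can travel through the whole day. We summarize blocks of consecutive patients and merge the summaries along a binary tree. Errors would normally add over all $K$ patients, which would force the summaries to be too large. We measure error so that adjacent blocks are charged to disjoint events. The relative error then grows only with the depth of the tree.

Section 2 discusses related work and Section 3 sets up the model. Sections 4 and 5 treat independent and correlated patients, and Section 6 concludes. All proofs are in the Appendix.

## 2. Literature Review

The closest work is Liu et al. (2024). We use their base model and their expression for the objective as a difference of convex terms. We know of no stronger approximation guarantee for this model than their Proposition 7, and of no hardness result for it.

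For one station, Begen and Queyranne (2011) establish L-convexity, and Ge et al. (2014) extend tractability to piecewise linear costs. De Kemp et al. (2018) prove approximation guarantees for sequencing patients. For several stations, Kuiper and Mandjes (2015) schedule arrivals at the entry stage. Keşrit et al. (2025) prove strong NP-hardness for a two-stage problem in which the patient order is a decision, whereas our order is fixed. Hwang (2026) gives a quasi-polynomial scheme for a different stochastic problem, the adaptive scheduling of Bernoulli jobs.

Several of our tools are established. Keeping one representative of similar partial solutions is state-space trimming (see Woeginger 2000), and merging along a balanced tree goes back to Bentley and Saxe (1980). The longest-path description of tandem queues is standard (Baccelli et al. 1992). Lemma 4 adapts ideas from relative approximations and sensitivity sampling (Har-Peled and Sharir 2011, Langberg and Schulman 2010, Tao and Wang 2019). Theorem 2 linearizes concave terms on a grid, in the spirit of Vavasis (1992). Theorem 3 decodes label lists as in Lund and Yannakakis (1994). The new ingredients are the cost split in Lemma 1, the composition inequality in Lemma 3, and the two-station hardness construction.

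## 3. The Model

Patients $1,\dots,K$ visit single-provider stations $1,\dots,N$ in order, where $N\ge2$. Service times $\delta_k^n$ are random nonnegative integers. A schedule consists of integers $0\le a_k^n\le T^n$ that are nondecreasing in $k$ and in $n$, with $a_1^1=0$. We call $\boldsymbol a_k=(a_k^1,\dots,a_k^N)$ *row* $k$, and write $T=\max_nT^n$.

Set $z_k^0=z_0^n=0$. The patient's ready time, the provider's available time, the start time and the completion time are

$$r_k^n=\max\{a_k^n,z_k^{n-1}\},\quad v_k^n=\max\{a_k^n,z_{k-1}^n\},\quad s_k^n=\max\{r_k^n,v_k^n\},\quad z_k^n=s_k^n+\delta_k^n. \tag{2}$$

The objective $\Gamma(\boldsymbol a)$ is the expected total of the following costs.

| Component | Amount | Cost rate |
|---|---|---|
| Regular waiting | $\Gamma_{W,k}=\sum_n(s_k^n-r_k^n)$ | $C_{W,k}$ |
| Leisure waiting | $\sum_{n\ge2}(r_k^n-z_k^{n-1})$ | $C_{L,k}$ |
| Regular idling | $\sum_k(s_k^n-v_k^n)$ | $C_I^n$ |
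| Recoverable idling | $\sum_{k\ge2}(v_k^n-z_{k-1}^n)$ | $C_R^n$ |
| Overtime | $(z_K^n-T^n)^+$ | $C_O^n$ |

All rates are nonnegative, as are the discounts $\alpha_k=C_{W,k}-C_{L,k}$ and $\beta^n=C_I^n-C_R^n$. Let $\Delta$ be the largest discount, $\boldsymbol a^*$ an optimal schedule, and $\Gamma^*=\Gamma(\boldsymbol a^*)$.

Telescoping, as in Proposition 3 of Liu et al. (2024), gives

$$\Gamma(\boldsymbol a)=\Gamma_0(\boldsymbol a)-\mathbb E\Big[\sum_{k}\sum_{n\ge2}\alpha_k(a_k^n-z_k^{n-1})^++\sum_n\sum_{k\ge2}\beta^n(a_k^n-z_{k-1}^n)^+\Big], \tag{3}$$

where the cost without discounts is

$$\Gamma_0(\boldsymbol a)=\mathbb E\Big[\sum_kC_{W,k}\Big(z_k^N-a_k^1-\sum_n\delta_k^n\Big)+\sum_nC_I^n\Big(z_K^n-a_1^n-\sum_k\delta_k^n\Big)+\sum_nC_O^n(z_K^n-T^n)^+\Big].$$

The stage-staggering schedule $\boldsymbol a^S$ minimizes $\Gamma_0$ and satisfies $a_k^n=\max\{a_{k-1}^n,a_k^{n-1}\}$ for $k,n\ge2$.

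**Remark 1.** Stage staggering can be poor even without randomness. Take $N=K=2$, $\boldsymbol\delta_1=(1,1)$, $\boldsymbol\delta_2=(0,0)$, $(T^1,T^2)=(1,2)$, and common waiting rates $C_W>0$ and $C_L$. The schedule $(a_1^2,a_2^1,a_2^2)=(1,1,2)$ has $\Gamma=C_L$ and $\Gamma_0=C_W$. Choosing $a_1^2=2$ gives $\Gamma_0\ge3C_W$. Hence stage staggering has $a_1^2\le1$ and $a_2^2\le1$, and it costs at least $C_W$. Its ratio is at least $C_W/C_L$, which is unbounded.

### 3.1. Structural Properties

Let $\hat z_k^n$ be the completion time patient $k$ would have if alone in the clinic:

$$\hat z_k^0=0,\qquad \hat z_k^n=\max\{a_k^n,\hat z_k^{n-1}\}+\delta_k^n.$$

Collecting the terms of (3) by completion time gives $\Gamma(\boldsymbol a)=\ell(\boldsymbol a)+\sum_{k,n}\mathbb E\,\varphi_k^n(z_k^n)$, where $\ell$ is affine and

$$\varphi_k^n(t)=\begin{cases}-\alpha_k(a_k^{n+1}-t)^+,&n<N\\ C_{W,k}\,t,&n=N\end{cases}\;+\;\begin{cases}-\beta^n(a_{k+1}^n-t)^+,&k<K\\ C_I^n\,t+C_O^n(t-T^n)^+,&k=K.\end{cases}$$

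Each $\varphi_k^n$ is nondecreasing. We split $\Gamma=\Phi+\Psi$, where

$$\Phi(\boldsymbol a)=\ell(\boldsymbol a)+\sum_{k,n}\mathbb E\,\varphi_k^n(\hat z_k^n),\qquad \Psi(\boldsymbol a)=\sum_{k,n}\mathbb E\big[\varphi_k^n(z_k^n)-\varphi_k^n(\hat z_k^n)\big].$$

The *local cost* $\Phi$ may be negative. It is a sum $\sum_k\Phi_k$ in which $\Phi_k$ depends only on rows $k$ and $k+1$, so we can handle it exactly. The *congestion cost* $\Psi$ contains all long-range interaction, and the objective controls it.

**Lemma 1.** *For every schedule:*

1. *$0\le z_k^n-\hat z_k^n\le\Gamma_{W,k}$ on every sample path.*
2. *If all $C_{W,k}>0$ and $\kappa=\max_{k,n}C_I^n/C_{W,k}$, then $0\le\Psi\le N(1+\kappa)\Gamma$.*

It therefore suffices to approximate $\Psi$ with small relative error.

## 4. Approximation Scheme for Independent Patients

Throughout this section we make the following assumption.

**Assumption 1.** *One of $R$ day types is drawn at random and is not observed by the scheduler. Given the type, the vectors $\boldsymbol\delta_1,\dots,\boldsymbol\delta_K$ are independent, with explicitly listed distributions. Cost rates are integers and $C_{W,k}\ge1$. The integer $L$ bounds $K$, $N$, $T$, all service times, all cost rates, and the denominators of all listed probabilities.*

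Independent patients correspond to $R=1$. Their distributions may differ, and the service times of one patient may be arbitrarily correlated across stations.

### 4.1. Blocks and Their Composition

Put $M=3L^2$, $W=9L^5$ and $\mathcal Z=\{0,\dots,M\}^N$. No completion time in (2) exceeds $T+(K+N)L\le M$. Vector inequalities are coordinatewise, so $w\not\le x$ means that $w_m>x_m$ for some $m$.

A *block* is an interval $J=\{i,\dots,j\}$ of patients. A *plan* $p$ for $J$ specifies rows $i,\dots,\min\{j+1,K\}$, subject to all schedule constraints that involve only these rows. Its *boundary* consists of row $i$ and, if present, row $j+1$. Plans $p,q$ for adjacent blocks that agree on their shared row join into a plan $pq$.

Given $w\in\mathcal Z$, run (2) through $J$ from $z_{i-1}=w$, capping every completion time at $M$. Call the results $z_k^n(w)$, and put $F_p(w)=(z_j^1(w),\dots,z_j^N(w))$. Conditional on a day type, define

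$$H_p(w,x)=\Pr\big(F_p(w)\not\le x\big),\qquad \Psi_p(w)=\sum_{k\in J}\sum_n\mathbb E\big[\varphi_k^n(z_k^n(w))-\varphi_k^n(\hat z_k^n)\big].$$

Also put $\Phi_p=\sum_{k\in J}\Phi_k$, which is not conditioned on the type.

For $m\le n$, let $A_k^{nm}$ be the largest total service time on a monotone lattice path from $(i,m)$ to $(k,n)$, endpoints included. This quantity does not depend on the plan.

**Lemma 2.** *For every plan and day type:*

1. *$z_k^n(w)=\min\big\{M,\max\{z_k^n(0),\ \max_{m\le n}(w_m+A_k^{nm})\}\big\}$.*
2. *For $x\in\mathcal Z$, the set $\{w\in\mathcal Z:z_k(w)\le x\}$ is empty if $z_k(0)\not\le x$. Otherwise it equals $\{w\in\mathcal Z:w\le x'\}$ for some $x'\in\mathcal Z$.*
3. *There is a measure $\mu_p$ on $\mathcal Z\cup\{-\boldsymbol 1\}$, of mass at most $W$, such that $\Psi_p(w)=\mu_p(\{u:w\not\le u\})$ for all $w\in\mathcal Z$.*

We say that $p'$ *$(\eta,\eta',\gamma)$-covers* $p$ if they are plans for the same block with the same boundary, $\Phi_{p'}\le\Phi_p$, and, for every day type and all $w,x\in\mathcal Z$,

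$$H_{p'}(w,x)\le H_p(w,x)+\eta\,H_p(0,x)+\gamma, \tag{4}$$

$$\Psi_{p'}(w)\le(1+\eta')\Psi_p(w)+W\gamma. \tag{5}$$

The relative error in (4) multiplies $H_p(0,x)$, the probability that the block is late without inheriting any work. Because of this choice, joining two blocks does not increase $\eta$.

**Lemma 3.** *Let $\eta,\gamma\ge0$ and $0\le\eta'\le1$, and let $pq$ be a joined plan. If $p'$ and $q'$ $(\eta,\eta',\gamma)$-cover $p$ and $q$, respectively, then $p'q'$ $\big(\eta,\ (1+\eta)(1+\eta')-1,\ 4\gamma\big)$-covers $pq$.*

### 4.2. Signatures and the Algorithm

We next show that a small set of plans covers all plans. The tool is a general statement about measures.

**Lemma 4.** *Let $Q$ be a finite set and $f_1,\dots,f_N:Q\to\mathbb R$. Let $\mathcal T$ be a nonempty family of pairs $(V,U)$ with $V\subseteq U\subseteq Q$, where each $U$ has the form $\bigcup_m\{f_m>t_m\}$. Let $\theta,\zeta\in(0,1/2]$. The measures on $Q$ of mass at most one can be given labels from a set of size $S$, with*

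$$\log S=O\big(N^2\theta^{-2}\log(2|\mathcal T|)\log(2|Q|)\log(N/\zeta)+\log^2(N/\zeta)\big),$$

*so that any $\nu,\nu'$ with the same label satisfy*

$$\nu'(V)\le\nu(V)+\theta\,\nu(U)+\zeta\qquad\text{for all }(V,U)\in\mathcal T.$$

*A label is computable in time polynomial in $S$, $|Q|$, $|\mathcal T|$ and the bit length of the data.*

We apply Lemma 4 twice for each day type.

First, let $\nu_p$ be the law of $(A,b)=\big((A_j^{nm})_{m\le n},F_p(0)\big)$ on arrays with entries in $\{0,\dots,M\}$. For $w,x\in\mathcal Z$, use the pair

$$U=\{b\not\le x\},\qquad V=U\cap\big\{\min\{M,w_m+A^{nm}\}\le x_n\text{ for all }m\le n\big\}.$$

Then $\nu_p(U)=H_p(0,x)$. By Lemma 2.1, $H_p(w,x)-\nu_p(V)$ is the probability of an event determined by $A$. It is therefore the same for all plans for the block.

Second, apply Lemma 4 to $\mu_p/W$, with $f_m(u)=-u_m$ and $V=U=\{u:w\not\le u\}$ for $w\in\mathcal Z$.

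The *signature* of a plan consists of its boundary and these $2R$ labels. By construction,

$$\text{equal signatures and }\Phi_{p'}\le\Phi_p\quad\Longrightarrow\quad p'\ (\theta,\theta,\zeta)\text{-covers }p. \tag{6}$$

The Merge and Trim Algorithm (Appendix A) works upward in a balanced binary tree of blocks. At each node it joins the plans retained by the children. For each signature it then retains one plan of least local cost.

**Theorem 1.** *Under Assumption 1, for every rational $\varepsilon\in(0,1]$, the Merge and Trim Algorithm returns a feasible schedule $\hat{\boldsymbol a}$ with*

$$\Gamma(\hat{\boldsymbol a})\le(1+\varepsilon)\,\Gamma^*.$$

*The algorithm is deterministic and runs in time*

$$\exp\Big(O\big(R\,N^7(1+\kappa)^2\,\varepsilon^{-2}\log^7(L/\varepsilon)\big)\Big).$$

The running time remains quasi-polynomial in $L$ when $N$, $R$, $\kappa$ and $1/\varepsilon$ are polylogarithmic in $L$. By comparison, enumerating schedules takes time exponential in $K$.

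## 5. Approximation under Arbitrary Correlation

We now drop Assumption 1. As in Proposition 7 of Liu et al. (2024), the input is an arbitrary list $\Omega$ of equally likely scenarios, and expectations are averages over $\Omega$.

### 5.1. Refining the Stage-Staggering Bound

Put $d=\lfloor\varepsilon T/(2N)\rfloor+1$. Let $\mathcal G$ be the set of arrays $\boldsymbol b=(b_k^n)$ that are nondecreasing in $k$ and whose entries are multiples of $d$ in $[0,T]$.

For $\boldsymbol b\in\mathcal G$, let $\tilde z$ be the completion times under appointments $\boldsymbol b$. In each scenario define $\xi_k^n=\mathbf 1[b_k^n>\tilde z_k^{n-1}]$ and $\chi_k^n=\mathbf 1[b_k^n>\tilde z_{k-1}^n]$. Linearizing (3) with these indicators gives

$$\Gamma_{\boldsymbol b}(\boldsymbol a)=\Gamma_0(\boldsymbol a)-\mathbb E\Big[\sum_k\sum_{n\ge2}\alpha_k\xi_k^n(a_k^n-z_k^{n-1})+\sum_n\sum_{k\ge2}\beta^n\chi_k^n(a_k^n-z_{k-1}^n)\Big].$$

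The choice $\boldsymbol b=0$ recovers the stage-staggering objective. Compute one minimizer of each $\Gamma_{\boldsymbol b}$. Let $\boldsymbol a^G$ have the least true cost among these minimizers and $\boldsymbol a^S$.

**Theorem 2.** *For every sample $\Omega$ and every $\varepsilon\in(0,1]$, the schedule $\boldsymbol a^G$ can be found by solving at most $(K+1)^{2N^2/\varepsilon}$ linear programs, each with $O(NK|\Omega|)$ variables and constraints. It satisfies $\Gamma(\boldsymbol a^G)\le\Gamma(\boldsymbol a^S)$ and*

$$\Gamma(\boldsymbol a^G)-\Gamma^*\le\varepsilon\,\Delta\,(N+K-2)\,T.$$

### 5.2. The Approximation Threshold

Define

$$\rho=\max\Big\{\max_kC_{W,k}/C_{L,k},\ \max_nC_I^n/C_R^n\Big\},$$

with the conventions $0/0=1$ and $c/0=\infty$ for $c>0$.

**Theorem 3.**

1. *If $\rho<\infty$, then $\Gamma(\boldsymbol a^G)\le\Gamma(\boldsymbol a^S)\le\rho\,\Gamma^*$ for every sample $\Omega$.*
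2. *Fix a rational $\lambda\in[0,1)$ and a constant $c$ with $1\le c<1/\lambda$. Finding a schedule of cost at most $c\,\Gamma^*$ for a given sample is NP-hard. This holds even if $N=2$, all patients have $C_{W,k}=1$ and $C_{L,k}=\lambda$, idling is free, service times are at most 5, and all other numbers are polynomially bounded.*

The instances in part 2 have $\rho=1/\lambda$, so the two parts match. If leisure waiting is free, no constant factor is achievable in polynomial time unless P = NP.

After scaling the costs, these instances satisfy Assumption 1 with $R=|\Omega|$, $\kappa=0$ and polynomial $L$. Hence the factor $R$ in the exponent of Theorem 1 cannot be replaced by a power of $\log R$, unless NP has quasi-polynomial algorithms.

## 6. Concluding Remarks

Nonconvexity alone does not prevent near-optimal itinerary design. With a fixed number of stations, bounded $\kappa$ and polynomially bounded data, independent patients admit a quasi-polynomial approximation scheme. Under the same restrictions, arbitrary correlation makes the factor $\rho$ best possible unless P = NP.

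These are worst-case results. The exponent in Theorem 1 is too large for direct use in a clinic, and we report no experiments. The hardness construction uses an overtime rate that grows with the instance. We leave open whether independent patients admit a polynomial-time scheme, whether the dependence on $\kappa$ can be removed, and whether the results extend to no-shows and unpunctual arrivals.

## Appendix A: Merge and Trim Algorithm

1. Set $D=\max\{1,\lceil\log_2K\rceil\}$, $\theta=\varepsilon/(4N(1+\kappa)D^2)$ and $\zeta=\varepsilon/(2\cdot6^DWL^3)$.
2. Halve $\{1,\dots,K\}$ repeatedly to form a binary tree of blocks, of height at most $D$.
3. At each leaf, retain all plans.
4. At each internal node, from the bottom up, form every join of a plan retained at the left child with a plan retained at the right child. For each signature that occurs, retain one join of least $\Phi_p$.
5. Return a plan retained at the root that has least $\Gamma$.

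## Appendix B: Proofs of Analytical Results

**Proof of Lemma 1.** Induction on $n$ gives $z_k^n\ge\hat z_k^n$. Moreover,

$$z_k^n-\hat z_k^n=(s_k^n-r_k^n)+\max\{a_k^n,z_k^{n-1}\}-\max\{a_k^n,\hat z_k^{n-1}\}\le(s_k^n-r_k^n)+(z_k^{n-1}-\hat z_k^{n-1}).$$

Iterating proves part 1.

Since each $\varphi_k^n$ is nondecreasing, $\Psi\ge0$. Without its overtime term, $\varphi_k^n$ has slope at most $C_{W,k}+C_I^n\le(1+\kappa)C_{W,k}$. By part 1,

$$\Psi\le N(1+\kappa)\sum_kC_{W,k}\,\mathbb E\Gamma_{W,k}+\sum_nC_O^n\,\mathbb E(z_K^n-T^n)^+\le N(1+\kappa)\Gamma.\qquad\square$$

**Proof of Lemma 2.** Service times are nonnegative, so capping after every step of (2) is equivalent to capping once at the end. Unroll the uncapped recursion into a maximum over lattice paths. Paths that start from an appointment give $z_k^n(0)$, and paths that start from $w_m$ give $w_m+A_k^{nm}$. This proves part 1.

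If $z_k(0)\not\le x$, the set in part 2 is empty by monotonicity. Otherwise it contains $0$. By part 1 it is then defined by the inequalities $w_m\le x_n-A_k^{nm}$ for all $m\le n$ with $x_n<M$, so it is a box.

For part 3, note that $\hat z_k^n\le z_k^n(w)\le M$. Hence

$$\varphi_k^n(z_k^n(w))-\varphi_k^n(\hat z_k^n)=\sum_{t=\hat z_k^n}^{M-1}\big(\varphi_k^n(t+1)-\varphi_k^n(t)\big)\,\mathbf 1[z_k^n(w)>t].$$

Apply part 2 with $x_n=t$ and all other coordinates equal to $M$. The indicator then equals $\mathbf 1[w\not\le u]$, where $u=x'$ in the box case and $u=-\boldsymbol1$ in the empty case.

For each $k,n,t$ and each outcome of the service times, place at $u$ the increment of $\varphi_k^n$ times the probability of the outcome. The increments lie in $[0,3L]$, so the total mass is at most $KNM\cdot3L\le W$. $\square$

**Proof of Lemma 3.** The plans $p'$ and $q'$ agree on their shared row. Their join has the boundary of $pq$, and $\Phi_{p'q'}\le\Phi_{pq}$. Fix a day type, so that the service times of the two blocks are independent.

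Condition on the first block and apply (4) to $q',q$. This gives

$$H_{p'q'}(w,x)\le\Pr\big(F_q(F_{p'}(w))\not\le x\big)+\eta\Pr(B)+\gamma,\qquad\text{where }B=\{F_q(0)\not\le x\}. \tag{7}$$

Next condition on the second block. On $B$, we have $F_q(y)\not\le x$ for every input $y$, so replacing $p'$ by $p$ changes nothing. Off $B$, Lemma 2.2 gives an $x'$, determined by the second block, such that $F_q(y)\le x$ if and only if $y\le x'$. Apply (4) to $p',p$ at $(w,x')$ and average:

$$\Pr\big(F_q(F_{p'}(w))\not\le x\big)\le H_{pq}(w,x)+\eta\Pr\big(B^c\cap\{F_q(F_p(0))\not\le x\}\big)+\gamma. \tag{8}$$

By monotonicity, $B\subseteq\{F_q(F_p(0))\not\le x\}$. The two probabilities multiplied by $\eta$ in (7) and (8) therefore sum to $H_{pq}(0,x)$. This proves (4) for the joins, with parameters $\eta$ and $2\gamma$.

For the congestion cost, independence gives $\Psi_{pq}(w)=\Psi_p(w)+\mathbb E\,\Psi_q(F_p(w))$, and likewise for $p'q'$. By (5),

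$$\Psi_{p'q'}(w)\le(1+\eta')\big[\Psi_p(w)+\mathbb E\,\Psi_q(F_{p'}(w))\big]+2W\gamma.$$

Lemma 2.3, inequality (4), and $H_p(0,u)\le H_p(w,u)$ give

$$\mathbb E\,\Psi_q(F_{p'}(w))=\int\Pr\big(F_{p'}(w)\not\le u\big)\,\mu_q(du)\le(1+\eta)\,\mathbb E\,\Psi_q(F_p(w))+W\gamma.$$

At $u=-\boldsymbol1$ the probability equals one under both plans, so (4) is not needed there. Combining the last two displays and using $\eta'\le1$ yields

$$\Psi_{p'q'}(w)\le(1+\eta)(1+\eta')\Psi_{pq}(w)+4W\gamma.\qquad\square$$

**Proof of Lemma 4.** Add $(U,U)$ to $\mathcal T$ for every $U$ that occurs. This at most doubles $|\mathcal T|$. Put

$$I=\lceil\log_2(6N/\zeta)\rceil,\qquad P=\lceil18N^2\theta^{-2}\ln(4|\mathcal T|)\rceil.$$

A *sketch* is a sum of $I$ measures. Each of them spreads a mass in $[0,1]$, which is a multiple of $\zeta/(6I)$, evenly over a list of $P$ points of $Q$. There are at most $S=\big(|Q|^P(6I/\zeta+1)\big)^I$ sketches, and $S$ obeys the stated bound.

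Say that a sketch $\sigma$ *fits* $\nu$ if

$$|\sigma(V)-\nu(V)|\le\big(\theta\nu(U)+\zeta\big)/3\qquad\text{for all }(V,U)\in\mathcal T.$$

*Some sketch fits $\nu$.* For $y\in Q$ let $e(y)=\min_m\nu(\{f_m\ge f_m(y)\})$. This function has two properties.

- If $y\in U$, then $e(y)\le\nu(U)$. Indeed, $U$ contains $\{f_m\ge f_m(y)\}$ for some $m$.
- For $t\ge0$, $\nu(\{e\le t\})\le Nt$. Indeed, for each $m$, the points $y$ with $\nu(\{f_m\ge f_m(y)\})\le t$ form a possibly empty upper level set of $f_m$ of mass at most $t$.

Define layers $Q_i=\{2^{-i}<e\le2^{1-i}\}$ for $i=1,\dots,I$. The mass outside the layers is at most $N2^{-I}\le\zeta/6$.

From each layer of positive mass, draw $P$ independent points according to $\nu(\cdot\mid Q_i)$. By Hoeffding's inequality, the empirical frequency of a given $V$ differs from $\nu(V\mid Q_i)$ by more than $\theta/(6N)$ with probability at most $1/(2|\mathcal T|)$. Hence some list of $P$ points of $Q_i$ is accurate to $\theta/(6N)$ for every $V$.

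Round $\nu(Q_i)$ down to a multiple of $\zeta/(6I)$ and spread it over this list. Sum over the layers to obtain $\sigma$.

A layer disjoint from $U$ contributes nothing to $\sigma(V)$ or $\nu(V)$. By the first property, the layers that meet $U$ lie in $\{e\le2\nu(U)\}$. By the second, their total mass is at most $2N\nu(U)$. Adding the sampling, rounding and discarding errors gives

$$|\sigma(V)-\nu(V)|\le\frac{\theta}{6N}\cdot2N\nu(U)+\frac\zeta6+\frac\zeta6.$$

Thus $\sigma$ fits $\nu$.

*Labels.* Label $\nu$ by the first sketch that fits it, found by enumeration. Suppose $\nu$ and $\nu'$ share a label. Then

$$\nu'(V)-\nu(V)\le\tfrac\theta3\big(\nu(U)+\nu'(U)\big)+\tfrac23\zeta.$$

Taking $V=U$ and using $\theta\le1$ gives $\nu'(U)\le2\nu(U)+\zeta$. Substituting this back gives $\nu'(V)-\nu(V)\le\theta\nu(U)+\zeta$. $\square$

**Proof of Theorem 1.**

*Step 1: every schedule has cost zero or at least $L^{-3}$.* Any possible value of the service times of two consecutive patients has probability at least $L^{-3}$.

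Suppose some patient has regular waiting with positive probability, and let $k$ be the first. Patient 1 never has regular waiting, so $k\ge2$. By Lemma 1.1, $z_{k-1}=\hat z_{k-1}$ almost surely. Thus $\Gamma_{W,k}$ is almost surely a nonnegative integer-valued function of $(\boldsymbol\delta_{k-1},\boldsymbol\delta_k)$. It follows that $\Gamma\ge C_{W,k}\,\mathbb E\Gamma_{W,k}\ge L^{-3}$.

If no such patient exists, then $z=\hat z$ almost surely. Each individual waiting, idling or overtime cost is then a nonnegative integer-valued function of the service times of at most two consecutive patients. Its expectation is zero or at least $L^{-3}$.

*Step 2: retained plans cover all plans.* Define

$$\eta_h=(1+\theta)^h-1,\qquad\eta_h'=(1+\theta)^{h^2}-1,\qquad\gamma_h=6^h\zeta.$$

These parameters increase with $h$. Since $\theta D^2\le1/4$,

$$\eta'_D\le2\theta D^2=\frac{\varepsilon}{2N(1+\kappa)}\le1.$$

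We claim that every plan at a node of height $h$ is $(\eta_h,\eta_h',\gamma_h)$-covered by a retained plan. This holds at the leaves.

Consider a plan $pq$ at a node of height $h+1$. By induction and Lemma 3, the algorithm forms a join $c$ that covers $pq$ with parameters $\big(\eta_h,(1+\theta)^{h^2+h}-1,4\gamma_h\big)$. By (6), some retained plan $c'$ $(\theta,\theta,\zeta)$-covers $c$. Therefore

$$\begin{aligned}H_{c'}(w,x)&\le H_c(w,x)+\theta H_c(0,x)+\zeta\\&\le H_{pq}(w,x)+\big(\eta_h+\theta(1+\eta_h)\big)H_{pq}(0,x)+4(1+\theta)\gamma_h+\zeta,\\[4pt] \Psi_{c'}(w)&\le(1+\theta)^{h^2+h+1}\Psi_{pq}(w)+W\big(4(1+\theta)\gamma_h+\zeta\big).\end{aligned}$$

We have $\eta_h+\theta(1+\eta_h)=\eta_{h+1}$ and $h^2+h+1\le(h+1)^2$. Also $4(1+\theta)\gamma_h+\zeta\le\gamma_{h+1}$, because $\theta\le1/4$ and $\zeta\le\gamma_h$. The boundary is preserved and the local cost does not increase. This proves the claim.

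*Step 3: the guarantee.* Plans at the root are exactly the feasible schedules. Apply Step 2 to $\boldsymbol a^*$, set $w=0$, and average over day types. By Lemma 1.2,

$$\Gamma(\hat{\boldsymbol a})\le\Phi(\boldsymbol a^*)+(1+\eta_D')\Psi(\boldsymbol a^*)+W\gamma_D\le\Big(1+\frac\varepsilon2\Big)\Gamma^*+\frac{\varepsilon}{2L^3}.$$

If $\Gamma^*\ge L^{-3}$, the right side is at most $(1+\varepsilon)\Gamma^*$. Otherwise $\Gamma^*=0$ by Step 1. Then $\Gamma(\hat{\boldsymbol a})<L^{-3}$, and Step 1 gives $\Gamma(\hat{\boldsymbol a})=0$.

*Step 4: running time.* In both applications of Lemma 4,

$$\log|Q|=O(N^2\log L),\quad\log|\mathcal T|=O(N\log L),\quad\log(N/\zeta)=O(\log(L/\varepsilon)),$$

and $\theta^{-2}=O(N^2(1+\kappa)^2\varepsilon^{-2}\log^4L)$. Hence

$$\log S=O\big(N^7(1+\kappa)^2\varepsilon^{-2}\log^7(L/\varepsilon)\big).$$

Each of the $2K-1$ nodes retains at most $(L+1)^{2N}S^{2R}$ plans. The number of joins formed at a node is at most the square of this bound.

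For a given plan and day type, $(A_k,z_k(0))$ is a Markov chain in $k$ with $L^{O(N^2)}$ states, driven by $\boldsymbol\delta_k$. The vector $\hat z_k$ is a function of $\boldsymbol\delta_k$. Propagating this chain computes $\nu_p$, $\mu_p$ and all costs exactly in time $L^{O(N^2)}$, using rationals of polynomial bit length. Multiplying these bounds proves the theorem. $\square$

**Proof of Theorem 2.** For each station, an array in $\mathcal G$ is determined by the first patient, if any, at which each positive multiple of $d$ is reached. There are at most $T/d\le2N/\varepsilon$ such multiples. Thus $|\mathcal G|\le(K+1)^{2N^2/\varepsilon}$.

To minimize $\Gamma_{\boldsymbol b}$, introduce variables $z_k^n$ and $f^n$ for each scenario, and write overtime as $f^n-T^n$. Impose the schedule constraints together with

$$z_k^n-\delta_k^n\ge a_k^n,\ z_k^{n-1},\ z_{k-1}^n,\qquad f^n\ge T^n,\ z_K^n.$$

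All new variables have nonnegative objective coefficients. For fixed $\boldsymbol a$, their least feasible values are therefore optimal, and these are the true values. All constraints are bounds or difference constraints with integer right sides. By total unimodularity, an optimal vertex is integral. The program for $\boldsymbol b=0$ also yields $\boldsymbol a^S$ (Liu et al. 2024, Proposition 6).

Since $\xi x\le x^+$ for $\xi\in\{0,1\}$, we have $\Gamma\le\Gamma_{\boldsymbol b}$. Hence $\Gamma(\boldsymbol a^G)\le\Gamma_{\boldsymbol b}(\boldsymbol a^*)$ for every $\boldsymbol b\in\mathcal G$.

Choose $\boldsymbol b$ by rounding $\boldsymbol a^*$ down to multiples of $d$. Every appointment decreases by an amount in $[0,d-1]$. By (2), so does every completion time. Thus each argument $x$ of a discount term in (3) under $\boldsymbol a^*$ differs from its value $\tilde x$ under $\boldsymbol b$ by at most $d-1$. It follows that

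$$x^+-\mathbf 1[\tilde x>0]\,x\le|x-\tilde x|\le d-1.$$

There are at most $2NK$ such terms. Using $N\ge2$,

$$\Gamma_{\boldsymbol b}(\boldsymbol a^*)-\Gamma^*\le2NK\Delta(d-1)\le\varepsilon\Delta KT\le\varepsilon\Delta(N+K-2)T.\qquad\square$$

**Proof of Theorem 3.** Comparing cost rates gives $\Gamma\le\Gamma_0\le\rho\Gamma$. Hence $\Gamma(\boldsymbol a^S)\le\Gamma_0(\boldsymbol a^S)\le\Gamma_0(\boldsymbol a^*)\le\rho\Gamma^*$, which proves part 1.

For part 2 we reduce from Label Cover. An instance is a bipartite graph with edge set $E$ and a map $\pi_e:\{1,\dots,m\}\to\{1,\dots,m\}$ for each edge. A labeling of the vertices *satisfies* $e=(u,v)$ if $\pi_e$ maps the label of the left endpoint $u$ to the label of $v$.

We use the following consequence of Arora et al. (1998) and Raz (1998). For every integer $t\ge2$ there is a constant $m$ for which it is NP-hard to distinguish two cases:

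- some labeling satisfies all edges;
- every labeling satisfies at most $t^{-3}|E|$ edges.

*Construction.* Give each edge a group of $2tm$ consecutive patients, so that $K=2tm|E|$. The patients of a group carry the labels $1,\dots,m$, repeated $2t$ times. A patient with label $i$ in the group of $e=(u,v)$ *proposes* $i$ for $u$ and $\pi_e(i)$ for $v$.

Let $S_{u,i}$ be the set of patients who propose $i$ for vertex $u$. Let $S_0$ be the set of patients who are last in their groups.

Set $T^1=4K$, $T^2=4K+2$ and $C_O^1=C_O^2=8Km$. For $S\subseteq\{1,\dots,K\}$ define

$$g_k(S)=4+\mathbf 1[k\in S]-\mathbf 1[k+1\in S]\in\{3,4,5\}.$$

Sums of these numbers telescope:

$$\sum_{l=j}^{k-1}g_l(S)=4(k-j)+\mathbf 1[j\in S]-\mathbf 1[k\in S],\qquad1\le j\le k\le K+1. \tag{9}$$

We use the following weighted scenarios.

| Scenario | Station 1 | Station 2 | Weight |
|---|---|---|---|
| Step $k$, for each $k$ not first in its group | $\delta_k^1=2$, all others 3 | $\delta_{k-1}^2=3$, all others 0 | $1$ |
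| Clock | $\delta_j^1=g_j(S_0)$ | all 0 | $1/(tm)$ |
| Label $(u,i)$, for each vertex and label | all 0 | $\delta_j^2=g_j(S_{u,i})$ | $\deg(u)/(8Kmt)$ |

Multiplying the weights by $8Kmt$ gives integers. Replicating scenarios accordingly produces a sample of polynomial size. We work with the weighted total cost, which is a fixed positive multiple of $\Gamma$.

Write any schedule as

$$a_k^1=4k-4+x_k,\qquad a_k^2=4k-2+y_k,$$

with integers $x_k,y_k$ and $x_1=0$.

*Completeness.* Suppose a labeling satisfies all edges. In each group, select the patient in the last repetition whose proposals agree with the labeling. Within the group, set $x_k=0$ before the selected patient and $x_k=-1$ from that patient onward. Set $y_k=0$ for selected patients and $y_k=-1$ for all others. This schedule is feasible. We evaluate each kind of scenario.

1. *Step $k$.* Appointments at station 1 are at least 3 apart, so nobody waits there. Each patient $j\ne k$ reaches station 2 at time $4j-1+x_j\ge a_j^2$ and finds it free. Patient $k$ arrives at $4k-2+x_k$, and the station becomes free at $4k-2+x_{k-1}$.

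   Patient $k$'s regular wait is $(x_{k-1}-\max\{x_k,y_k\})^+=0$. The leisure wait $(y_k-x_k)^+$ is one if $k$ is selected and zero otherwise. There is no overtime. The step scenarios cost $\lambda|E|$ in total.

2. *Clock.* For every $k$, $\max_{j\le k}(x_j+\mathbf 1[j\in S_0])=0$. By (9), $s_k^1=4k-4-\mathbf 1[k\in S_0]$. Thus at most $m$ patients per group wait at station 1, each for one slot.

   Since $z_k^1\ge4k-1>a_k^2$, nobody waits at station 2. Both stations finish at time $4K$, so there is no overtime. This scenario costs at most $|E|/t$.

3. *Label $(u,i)$.* Put $S=S_{u,i}$. Station 1 has no waiting or overtime. By (9),

   $$s_k^2=4k-2-\mathbf 1[k\in S]+\max_{j\le k}\big(y_j+\mathbf 1[j\in S]\big)\le4k-1.$$

   Each patient therefore waits at most 4 slots. The label scenarios have total weight $|E|/(4Kt)$, so their waiting cost is at most $|E|/t$.

   Overtime at station 2 is one if $S$ contains a selected patient and zero otherwise. The former happens for at most one label per vertex. The overtime cost is thus at most $\sum_u\deg(u)/t=2|E|/t$.

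The total cost is at most $(\lambda+4/t)|E|$.

*Soundness.* Suppose every labeling satisfies at most $t^{-3}|E|$ edges, and take any feasible schedule. We show that it costs at least $(1-1/t)|E|$.

If $x_k\ge0$ for some $k\in S_0$, then (9) gives $z_K^1\ge4K+1$ in the clock scenario. This costs at least $8K/t\ge|E|$. We may therefore assume that $x_k\le-1$ for all $k\in S_0$.

For each vertex define the list

$$\Lambda_u=\{i:\ y_k\ge0\text{ for some }k\in S_{u,i}\}.$$

If $i\in\Lambda_u$, then (9) gives $z_K^2\ge T^2+1$ in label scenario $(u,i)$. The overtime cost is therefore at least

$$\sum_u\frac{\deg(u)\,|\Lambda_u|}{t}=\sum_{(u,v)\in E}\frac{|\Lambda_u|+|\Lambda_v|}{t}.$$

Charge each edge its term in this sum, plus the weighted waiting cost of its group. The charges add up to at most the total cost.

Consider an edge $e=(u,v)$ with charge less than one. Then $|\Lambda_u|,|\Lambda_v|<t$.

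Some patient in its group has $x_k\ge0$. Otherwise, each of the $2tm-1$ patients of the group outside $S_0$ would have $s_k^1\ge4k-4\ge a_k^1+1$ in the clock scenario, by (9). Their waiting would cost at least $(2tm-1)/(tm)\ge1$.

The last patient of the group has a negative $x$-value. Hence the group contains consecutive patients with $x_{k-1}\ge0>x_k$. In step scenario $k$,

$$z_k^2\ge a_{k-1}^1+6=4k-2+x_{k-1},\qquad\hat z_k^2=4k-2+\max\{x_k,y_k\}.$$

If $y_k<0$, Lemma 1.1 gives $\Gamma_{W,k}\ge1$ in a scenario of weight one, which contradicts the bound on the charge. So $y_k\ge0$. The proposals of patient $k$ then form a pair in $\Lambda_u\times\Lambda_v$ that satisfies $e$.

Now label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each edge with charge less than one is satisfied with probability at least $t^{-2}$. There are consequently at most $|E|/t$ such edges, and the total cost is at least $(1-1/t)|E|$.

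*Conclusion.* Since $c\lambda<1$, we can fix $t$ so that $c(\lambda+4/t)<1-1/t$. A schedule of cost at most $c\,\Gamma^*$ then distinguishes the two cases of Label Cover. $\square$
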